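# UNIVERSAL CLUSTERING BOUNDS FROM A SINGLE EIGENVECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the main theorem of *Universal Clustering Bounds*, which states that thresholding one projection matrix recovers well-separated clusters exactly. Instead of invoking a $\sin(\Theta)$ theorem, we take one eigenvector of the error matrix and evaluate one inner product in two ways. The argument needs nothing beyond the spectral theorem, the singular value decomposition, and the Cauchy–Schwarz inequality. It proves the theorem with its constant $\sqrt{8Kr}$ lowered to $2$, and an example shows that $1.93$ would not suffice.

## 1 INTRODUCTION

It has long been known that the projection onto the row space of a data matrix can reveal the clusters among its columns (Costeira & Kanade, 1998). *Universal Clustering Bounds* (Anonymous, n.d.), henceforth UCB, turns this observation into a deterministic recovery guarantee covering subspace clustering, K-means, and orthogonal nonnegative matrix factorization (ONMF). Its proof delegates the main estimate to the Davis–Kahan $\sin(\Theta)$ theorem.

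In this paper we prove the guarantee from scratch. The main idea is that every entry of the difference between the true and the estimated projection is bounded by one eigenvalue. The corresponding eigenvector yields a direction in which the signal is large and a direction in which the data are small. Comparing these two directions gives a scalar identity, and the theorem follows by factoring a difference of squares. Sections 2–4 set up the statement, Section 5 compares our argument with earlier ones, and Section 6 contains the entire proof.

## 2 ONE MODEL FOR EVERY TASK

We work in the model of UCB. A partition $\{\Omega_k\}$ of $\{1,\dots,n\}$ assigns $n$ samples in $\mathbb R^m$ to $K$ subspaces of dimension $r$, where $Kr<\min(m,n)$. For $i\in\Omega_k$ we observe $\mathbf x_i=\mathbf U_k\mathbf v_i+\mathbf z_i$. Here $\mathbf U_k\in\mathbb R^{m\times r}$ is a basis, $\mathbf v_i\in\mathbb R^r$ holds the coefficients, and $\mathbf z_i$ is arbitrary noise.

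Let $\mathbf V_k\in\mathbb R^{n\times r}$ have $i$th row $\mathbf v_i^{\mathsf T}$ for $i\in\Omega_k$ and zero rows elsewhere. With $\mathbf U=[\mathbf U_1,\dots,\mathbf U_K]$ and $\mathbf V=[\mathbf V_1,\dots,\mathbf V_K]$, the data matrix is

$$\mathbf X=\mathbf M+\mathbf Z,\qquad \mathbf M:=\mathbf U\mathbf V^{\mathsf T}. \tag{1}$$

Three familiar tasks fit this description:

- **Principal component analysis** has $K=1$.
- **ONMF** has $r=1$ and nonnegative data and factors.
- **K-means** has $r=1$ and every $\mathbf v_i=1$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_j$ is the $j$th largest singular value.

## 3 ONE PROJECTION FOR EVERY CLUSTER

Let $\mathbf P$ be the orthogonal projection onto $\operatorname{span}(\mathbf V)$. As in UCB (Section 3), its support is taken to encode the clustering:

$$\mathbf P_{ij}\neq0\quad\Longleftrightarrow\quad i\text{ and }j\text{ lie in the same cluster}. \tag{2}$$

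The forward implication always holds, because the $\mathbf V_k$ have disjoint supports. The reverse one is a nondegeneracy property of the coefficients. UCB treats it as part of the model and uses it in its proof, and Section 7.2 shows that its theorem has to be read this way.

Let $\hat{\mathbf P}$ be the orthogonal projection onto the span of the $Kr$ leading right singular vectors of $\mathbf X$. The closed-form solution sets to zero every entry with $|\hat{\mathbf P}_{ij}|\le\lambda$, producing a matrix $\hat{\mathbf P}_\lambda$. It returns the distinct column supports of $\hat{\mathbf P}_\lambda$ as the estimated clusters $\{\hat\Omega_k\}$.

## 4 ONE EIGENVALUE FOR EVERY ENTRY

We prove the following form of the guarantee.

**Theorem 1.** *Let $\delta:=\sigma_{Kr}(\mathbf M)-\sigma_{Kr+1}(\mathbf X)$, and let $\epsilon$ be the least absolute value of a nonzero entry of $\mathbf P$. If*

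$$\delta>2\|\mathbf Z\|/\epsilon, \tag{3}$$

*then $\hat{\mathbf P}_{\epsilon/2}$ and $\mathbf P$ have the same support. Hence, by (2), the threshold $\lambda=\epsilon/2$ gives $\{\hat\Omega_k\}=\{\Omega_k\}$.*

Theorem 1 of UCB draws this conclusion from $\delta>\sqrt{8Kr}\,\|\mathbf Z\|/\epsilon$. That hypothesis implies (3) for all $K,r\ge1$, whether its norm is read as spectral or Frobenius, so the original theorem is included in full. Intuitively, noise moves each entry of the projection by at most $\|\mathbf Z\|/\delta$, and (3) makes this too little to carry any entry across the threshold. The proof is given in Section 6.

When $r=1$, the coefficients are scalars $v_i$, and $\mathbf P_{ij}=v_iv_j/\sum_{l\in\Omega_k}v_l^2$ for $i,j\in\Omega_k$. Thus (2) holds whenever no $v_i$ vanishes, and $\epsilon$ is explicit:

**Corollary 1 (ONMF and K-means).** *If $r=1$ and every $v_i\ne0$, the closed-form clustering with $\lambda=\epsilon/2$ is exact whenever*

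$$\delta>2\|\mathbf Z\|\,\max_k\,\max_{i\in\Omega_k}\,\sum_{l\in\Omega_k}v_l^2/v_i^2 .$$

*For K-means this reads $\delta>2\|\mathbf Z\|\max_k|\Omega_k|$.*

## 5 RELATED WORK

The model, the recovery guarantee, and the final thresholding step are from UCB. Its proof expands $\|\mathbf P-\hat{\mathbf P}\|_F^2$ in traces, converts these to principal angles, and cites Davis & Kahan (1970). It then uses $\|\mathbf Z\|_F\le\sqrt{Kr}\,\|\mathbf Z\|$, which can fail for the spectral norm when $\mathbf Z$ has rank above $Kr$. We need none of these steps.

The closest earlier result is the $\sin(\Theta)$ theorem of Wedin (1972). Its spectral-norm form implies the estimate $\|\mathbf P-\hat{\mathbf P}\|\le\|\mathbf Z\|/\delta$ obtained below, and with it the constant $2$. Our contribution is the derivation, not that inequality. The textbook derivation (Chen et al., 2021, Section 2.4.3) partitions both singular value decompositions, inverts a block of singular values, and combines two coupled matrix inequalities for the left and right subspaces. Separate lemmas on principal angles then turn the result into a bound on projections. Our argument replaces the two matrix inequalities by one scalar identity, with no left singular subspaces and no inverses.

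Two shortcuts are known for signals of exactly low rank. They bound the sine of the largest principal angle by $2\|\mathbf Z\|/\sigma_{Kr}(\mathbf M)$ and by $\|\mathbf Z\|/\sigma_{Kr}(\mathbf X)$ (see Luo et al., 2021, Theorem 5 and equation (14)). The first reaches the constant of UCB only when $Kr\ge2$. The second reaches it after a separate estimate of $\epsilon$ when $Kr=1$. Both routes still need the lemma relating angles to projections, and both need a theorem comparing singular values (Eckart–Young or Weyl). We use neither result, treat all $K$ and $r$ together, and obtain a smaller constant.

Our ingredients have classical sources. The vectors $\mathbf a,\mathbf b$ below are, up to sign, principal vectors in the sense of Jordan (1875), and their algebra belongs to the theory of two projections (Davis, 1958; Halmos, 1969). Testing a perturbation in an extremal direction is a known device for symmetric operators (Davis, 1963; Motovilov, 2015). Our identity (7) is the splitting $\mathbf X^{\mathsf T}\mathbf X-\mathbf M^{\mathsf T}\mathbf M=\mathbf Z^{\mathsf T}\mathbf X+\mathbf M^{\mathsf T}\mathbf Z$ evaluated on $\mathbf a$ and $\mathbf b$. Yu et al. (2015) bound this splitting in norm and then apply a Davis–Kahan theorem, which costs a factor involving $\sigma_1(\mathbf M)$. On the pair $\mathbf a,\mathbf b$ the corresponding factor cancels.

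## 6 PROOF

Write $\mathbf Q:=\mathbf I-\hat{\mathbf P}$. Since $\delta>0$, the matrix $\mathbf M$ has rank $Kr$. So $\mathbf P$ projects onto its row space, while $\mathbf Q$ projects onto the span of the $n-Kr$ trailing right singular vectors of $\mathbf X$. Thus $\mathbf M=\mathbf M\mathbf P$, the matrix $\mathbf Q$ commutes with $\mathbf X^{\mathsf T}\mathbf X$, and

$$\|\mathbf M\mathbf a\|-\|\mathbf X\mathbf b\|\ \ge\ \delta\qquad\text{for all unit vectors }\mathbf a\in\operatorname{range}(\mathbf P),\ \mathbf b\in\operatorname{range}(\mathbf Q). \tag{4}$$

**One eigenvector.** If $\hat{\mathbf P}=\mathbf P$ the theorem is immediate. Otherwise, the symmetric matrix $\mathbf P-\hat{\mathbf P}$ has an eigenvalue $t\neq0$ with $|t|=\|\mathbf P-\hat{\mathbf P}\|$. A corresponding eigenvector $\mathbf w$ satisfies

$$\mathbf P\mathbf w+\mathbf Q\mathbf w=(1+t)\,\mathbf w. \tag{5}$$

We may assume $t\ne-1$. Indeed, if $t=-1$, the inner product of (5) with $\mathbf w$ gives $\|\mathbf P\mathbf w\|^2+\|\mathbf Q\mathbf w\|^2=0$, so the ranges of $\mathbf P$ and $\mathbf Q$ lie in the hyperplane $\mathbf w^\perp$. Their dimensions sum to $n$, so they share a nonzero vector. That vector satisfies (5) with $t=1$, and we use it instead.

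Put $\mathbf a:=\mathbf P\mathbf w$ and $\mathbf b:=\mathbf Q\mathbf w$. Applying $\mathbf P$ and $\mathbf Q$ to (5) gives

$$\mathbf P\mathbf b=t\,\mathbf a,\qquad \mathbf Q\mathbf a=t\,\mathbf b. \tag{6}$$

Hence $t\|\mathbf a\|^2=\langle\mathbf a,\mathbf b\rangle=t\|\mathbf b\|^2$. Since $t\neq 0$ and $\mathbf a+\mathbf b=(1+t)\mathbf w\ne\mathbf 0$, we can scale $\mathbf w$ so that $\|\mathbf a\|=\|\mathbf b\|=1$.

**One inner product.** By (6), we have $\mathbf M\mathbf b=\mathbf M\mathbf P\mathbf b=t\,\mathbf M\mathbf a$ and $\langle\mathbf X\mathbf a,\mathbf X\mathbf b\rangle=\langle\mathbf Q\mathbf a,\mathbf X^{\mathsf T}\mathbf X\mathbf b\rangle=t\|\mathbf X\mathbf b\|^2$. Now evaluate $\langle\mathbf M\mathbf a,\mathbf X\mathbf b\rangle$ twice, first substituting $\mathbf X=\mathbf M+\mathbf Z$ and then $\mathbf M=\mathbf X-\mathbf Z$:

$$t\|\mathbf M\mathbf a\|^2+\langle\mathbf M\mathbf a,\mathbf Z\mathbf b\rangle\;=\;t\|\mathbf X\mathbf b\|^2-\langle\mathbf Z\mathbf a,\mathbf X\mathbf b\rangle. \tag{7}$$

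By Cauchy–Schwarz,

$$|t|\,\big(\|\mathbf M\mathbf a\|^2-\|\mathbf X\mathbf b\|^2\big)\;\le\;\|\mathbf Z\|\,\big(\|\mathbf M\mathbf a\|+\|\mathbf X\mathbf b\|\big).$$

Cancel the factor $\|\mathbf M\mathbf a\|+\|\mathbf X\mathbf b\|$, which is positive by (4). Then (4) gives $|t|\,\delta\le\|\mathbf Z\|$. Therefore, by (3),

$$|\mathbf P_{ij}-\hat{\mathbf P}_{ij}|\;\le\;\|\mathbf P-\hat{\mathbf P}\|\;=\;|t|\;\le\;\frac{\|\mathbf Z\|}{\delta}\;<\;\frac\epsilon2\qquad\text{for all }i,j.$$

So $|\hat{\mathbf P}_{ij}|<\epsilon/2$ where $\mathbf P_{ij}=0$. Everywhere else $|\mathbf P_{ij}|\ge\epsilon$, so $|\hat{\mathbf P}_{ij}|>\epsilon/2$. Thresholding at $\epsilon/2$ thus keeps exactly the support of $\mathbf P$. $\qquad\blacksquare$

## 7 EXAMPLES

We close with two exact computations that test the statement of Theorem 1. The proof does not depend on them.

### 7.1 Testing the Constant

Take the K-means model with $K=1$ and $m=n=2$. Let $\mathbf u$ be a unit vector, and set

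$$\mathbf p=(\cos45^\circ,\sin45^\circ)^{\mathsf T},\quad \mathbf q=(\cos60^\circ,\sin60^\circ)^{\mathsf T},\quad \mathbf M=\mathbf u\mathbf p^{\mathsf T},\quad \mathbf X=\cos15^\circ\,\mathbf u\mathbf q^{\mathsf T}.$$

Then $\delta=1$, $\epsilon=1/2$, and $\|\mathbf Z\|=\sin15^\circ$, so $\delta>1.93\,\|\mathbf Z\|/\epsilon$. However, $\hat{\mathbf P}=\mathbf q\mathbf q^{\mathsf T}$ has $\hat{\mathbf P}_{11}=1/4=\epsilon/2$, and thresholding erases this entry. The output consists of $\{2\}$ and $\{1,2\}$, rather than the single true cluster. Hence the constant $2$ in (3) cannot be replaced by $1.93$.

### 7.2 Testing the Support Property

Take $K=1$, $r=2$, $m=n=3$, and $\mathbf Z=\mathbf 0$, with $\mathbf v_1=\mathbf v_2=(1,0)^{\mathsf T}$ and $\mathbf v_3=(0,1)^{\mathsf T}$. The gap condition holds with any constant. Yet $\hat{\mathbf P}=\mathbf P$ has column supports $\{1,2\}$ and $\{3\}$, so the single true cluster is split.

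More generally, our proof that $\hat{\mathbf P}_{\epsilon/2}$ and $\mathbf P$ share a support never uses (2). Under the gap condition, the method therefore returns the true clusters exactly when they are the column supports of $\mathbf P$. Property (2) thus excludes no case in which the theorem of UCB holds.

## REFERENCES

Anonymous. Universal clustering bounds. Manuscript under double-blind review, n.d.

Yuxin Chen, Yuejie Chi, Jianqing Fan, and Cong Ma. Spectral methods for data science: A statistical perspective. *Foundations and Trends in Machine Learning*, 14(5):566–806, 2021. arXiv:2012.08496.

João Paulo Costeira and Takeo Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 29:159–179, 1998.

Chandler Davis. Separation of two linear subspaces. *Acta Scientiarum Mathematicarum (Szeged)*, 19:172–187, 1958.

Chandler Davis. The rotation of eigenvectors by a perturbation. *Journal of Mathematical Analysis and Applications*, 6:159–173, 1963.

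Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

Paul R. Halmos. Two subspaces. *Transactions of the American Mathematical Society*, 144:381–389, 1969.

Camille Jordan. Essai sur la géométrie à $n$ dimensions. *Bulletin de la Société Mathématique de France*, 3:103–174, 1875.

Yuetian Luo, Rungang Han, and Anru R. Zhang. A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. *Linear Algebra and its Applications*, 630:225–240, 2021. arXiv:2008.01312.

Alexander K. Motovilov. An alternative proof of the a priori $\tan\Theta$ theorem. arXiv:1510.02316, 2015.

Per-Åke Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111, 1972.

Yi Yu, Tengyao Wang, and Richard J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.
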